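# How Much Do Posted Prices Lose When Only the Marginals Are Known?

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $N$ products, at zero cost, to a risk-neutral consumer who takes at most one. She knows the marginal distribution of each nonnegative valuation, knows nothing about their dependence, and maximizes worst-case revenue. When valuations are additive, Carroll proved that posted prices are optimal among all mechanisms. We determine, up to logarithmic factors, how much of this conclusion survives in discrete choice.

For arbitrary marginals, a menu of lotteries can guarantee $\Omega(N/\log^2N)$ times as much as any posted prices, and the ratio is always $O(N)$. For regular marginals, the class used to make pricing convex in the Marginal Distribution Model, the ratio is $O(\log^6N)$. Prices with this guarantee are obtained by rounding small linear programs. Regularity does not give a constant ratio, since we construct regular instances with ratio $\Omega(\log N)$. Both lower bounds use menus of successive upgrades, which we show are asymptotically optimal for marginals made of long equal-revenue pieces.

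## 1 Introduction

A firm can learn the demand curve of a product by offering it alone. It is much harder to learn how customers substitute among many products, because this depends on a joint distribution in $N$ dimensions. It is therefore natural to base multi-product pricing on one marginal distribution per product.

Yan, Cheng, Natarajan and Teo [16] do this with the Marginal Distribution Model (MDM). They show that single-product regularity, with a companion condition on the outside option, makes the pricing problem convex. MDM completes the marginals with the joint distribution that maximizes expected consumer utility. If the marginals are read literally, as stand-alone demand curves, that choice can matter a great deal.

**Example 1.** Let $N\ge3$ valuations be exponential with mean one, and let costs and the outside utility be zero. MDM maximizes $\sum_jx_j\ln(1/x_j)$ over market shares. It recommends the price $\ln N$ for every product and predicts revenue $\ln N$. If each consumer values all products equally, these prices earn $(\ln N)/N$. A single product at price one earns $1/e$ under every joint distribution.

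This paper asks what can be guaranteed from the marginals alone, and whether posting prices is the right way to obtain it. The difficulty is cannibalization: a cheap product may attract the customers for whom an expensive one was intended.

We find three regimes.

- **Log-concave tails.** One posted price is within a constant factor of the best mechanism. This case is essentially known [1].
- **Regular marginals.** Posted prices lose at most a polylogarithmic factor, and can lose a logarithmic factor.
- **Arbitrary marginals.** Posted prices can lose a factor of nearly $N$, which is the largest possible order.

The last two regimes are our contribution. All results assume exactly known marginals, zero costs and an outside option worth zero. The lower bounds use valuations spread over a very wide range, which is unavoidable for large ratios.

Section 2 reviews earlier work. Section 3 gives the model and main theorem. Section 4 develops upgrade menus and the lower bounds. Section 5 constructs prices for regular marginals. Proofs are in Appendix A.

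## 2 Literature Review

### 2.1 Pricing with Choice Models

MDM was introduced by Natarajan, Song and Teo [14] and developed by Mishra et al. [13]. Yan et al. [16] fit its marginals to multi-product sales data and then optimize prices. Roth, Ullman and Wu [15] also optimize prices from multi-product experiments. Such experiments reveal substitution, which our seller never observes.

For a known joint distribution, the value of lotteries is well studied. With independent valuations, Chawla, Malec and Sivan [7] show that they improve on posted prices by at most a factor of four. With correlated valuations, the improvement can be unbounded even for a fixed number of products (Briest et al. [4], Hart and Nisan [10]). Those menus are tailored to one joint distribution, whereas ours must work for every distribution with the given marginals. We borrow their device of placing consumers at widely separated scales.

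### 2.2 Pricing with Unknown Dependence

Carroll [5] proves that, for an additive buyer with known marginals, selling each good at its monopoly price maximizes worst-case revenue over all mechanisms. Gravin and Lu [9] extend this separation result to a buyer with a budget.

The closest work is that of Babaioff, Feldman, Gonczarowski, Lucier and Talgam-Cohen [1], who study our model with posted prices. They compute the worst joint distribution for given prices. They also show that the best prices are NP-hard to approximate within $N^{1/2-\epsilon}$, and give a constant-factor guarantee under monotone hazard rates. We know of no earlier polylogarithmic guarantee for regular marginals, and of no earlier unbounded separation between prices and lotteries in this model.

Several of our tools come from elsewhere:

- Allocations that grow with the logarithm of the price appear in Bergemann and Schlag [3].
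- The link between pricing and semi-induced matchings appears in Chalermsook et al. [6].
- The Hilbert matrix is the classical witness for the growth of triangular truncation [11].
- The discounting step in Lemma 3 is standard [2].
- Lemma 4 adapts dyadic decomposition and hashing, familiar from communication complexity [12].

## 3 Multi-Product Pricing with Known Marginals

### 3.1 Pricing Model

The consumer has valuations $v\in\mathbb R_+^N$, where $N\ge2$. The seller knows the marginals $F_j$. Write
$$\bar F_j(z)=\Pr(v_j\ge z),\qquad R_j=\sup_{z>0}z\bar F_j(z),$$
and assume $0<\max_jR_j<\infty$. Let $\Theta$ be the set of joint distributions with these marginals.

A *lottery* is a point of $\Delta=\{x\ge0:\sum_jx_j\le1\}$. A *mechanism* is a Borel map $v\mapsto(x(v),t(v))\in\Delta\times\mathbb R_+$ such that
$$u(v):=x(v)\cdot v-t(v)\ \ge\ \max\{0,\ x(v')\cdot v-t(v')\}\qquad\text{for all }v,v'.$$
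Any closed menu of priced lotteries that contains $(0,0)$ defines a mechanism. *Posted prices* offer some of the products, each with probability one at a fixed price. None of our bounds depends on tie-breaking.

The *guarantee* of a mechanism is $\inf_{P\in\Theta}\mathbb E_P\,t(v)$. Let $\Pi_L$ be the supremum of the guarantees of all mechanisms, and $\Pi_P$ the supremum over posted prices. Offering one product shows that $\max_jR_j\le\Pi_P\le\Pi_L$.

A marginal is *regular* if $1/\bar F_j$ is convex on $\{z\ge0:\bar F_j(z)>0\}$. For smooth distributions this is condition C1 of Yan et al. [16], by their Proposition 1. It holds whenever $\bar F_j$ is log-concave on $[0,\infty)$.

### 3.2 The Loss from Posting Prices

Throughout, $C$ denotes an absolute constant that may change between appearances.

**Theorem 1.** *Let $\gamma_N$ be the supremum of $\Pi_L/\Pi_P$ over all choices of $N$ marginals from a given class.*

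*(i) For marginals whose tails are log-concave on $[0,\infty)$, $\gamma_N\le3$.*

*(ii) For regular marginals,*
$$\frac{\ln N}{4\pi}\le\gamma_N\le C\log^6N.$$

*(iii) For arbitrary marginals,*
$$\frac{N}{32\log_2^2N}\le\gamma_N\le CN.$$

*Both lower bounds remain valid if $\Pi_P$ is replaced by the infimum over $P\in\Theta$ of the optimal posted-price revenue under $P$.*

By the last sentence, randomizing over price vectors does not close the gaps. Nor does revealing the joint distribution to the seller before she posts prices.

## 4 Upgrade Menus

### 4.1 Construction and Optimality

Let $g$ be a real $N\times M$ matrix with columns $g_1,\dots,g_M$. *Upgrade* $s$ replaces a vector $x$ by $(x+g_s)^+$, with the positive part taken coordinatewise. It adds probability to some products and withdraws it from others.

Starting from zero, apply any subset of the first $s$ upgrades in increasing order. Let $K_s$ be the set of possible results. Call $g$ *feasible* if $K_M\subseteq\Delta$.

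Fix $\Lambda\ge2$, put $A_s=e^{s\Lambda}$, and call $[A_s,A_{s+1})$ *stage* $s$. The *upgrade menu* offers
$$(1-\alpha)x+\alpha x'\quad\text{at price}\quad e^{(s+\alpha)\Lambda}-A_1$$
for all $1\le s\le M$, $\alpha\in[0,1]$, $x\in K_{s-1}$ and $x'\in K_s$.

**Proposition 1.** *Let $g$ be feasible, with $|g_{js}|\le\Gamma$ for some $\Gamma\ge1$. Suppose that all $R_j\le1$ and that $\Lambda\ge N\Gamma$. The upgrade menu guarantees at least*
$$\sum_{j,s}\frac{g_{js}}{\Lambda}\int_{A_s}^{A_{s+1}}\bar F_j(z)\,dz\ -\ C\,\Gamma MN^2\,\frac{\ln\Lambda}{\Lambda}.$$

Upper bounds will come from consumers arranged along rays. For $a\in[0,\infty]^N$, let $v^a$ be $v$ with every coordinate $v_j<a_j$ replaced by zero. An *octave* is an interval $(2^i,2^{i+1}]$ with $i\in\mathbb Z$.

**Lemma 1.** *Fix a mechanism, $d\in[0,1]^N$ and $a\in[0,\infty]^N$, and put $T(z)=t((zd)^a)$.*

*(a) $\int_0^\infty T(z)z^{-2}\,dz\le1$.*

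*(b) If a measure $\nu$ on $(0,\infty)$ satisfies $\int_Iz\,d\nu\le R$ on every octave $I$, then $\int T\,d\nu\le4R$.*

Given $r\in[0,1]^{N\times M}$, define *staged marginals* as follows. Product $j$ has density $r_{js}z^{-2}$ on stage $s$, and its remaining mass is at zero. For these marginals, upgrade menus solve the seller's problem in the limit.

**Theorem 2.** *Fix a nonzero $r\in[0,1]^{N\times M}$. For the corresponding staged marginals,*
$$\lim_{\Lambda\to\infty}\Pi_L=\max\Big\{\sum_{j,s}g_{js}r_{js}:\ g\text{ feasible}\Big\}.$$

### 4.2 Two Separations

In the first construction the products are vertices of a graph, and the upgrades build lotteries supported on cliques.

**Proposition 2.** *Let $k=\lceil3\log_2N\rceil$. For every $\epsilon>0$ there are marginals with $\Pi_L\ge N/k-\epsilon$, and a joint distribution in $\Theta$ under which all posted prices earn at most $2k$.*

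The second construction uses the regular marginals
$$\bar F_j(z)=\frac1{1+z+(z-A_{j+1})^+},\qquad j=1,\dots,N.\tag{1}$$
The stand-alone revenue $z\bar F_j(z)$ is about $1$ through stage $j$ and about $1/2$ afterwards.

**Proposition 3.** *For the marginals (1), $\liminf_{\Lambda\to\infty}\Pi_L\ge(\ln N)/(2\pi)$. For every $\Lambda$ there is a joint distribution in $\Theta$ under which all posted prices earn at most $2$.*

## 5 Price Optimization with Regular Marginals

In this section, money is scaled so that $\max_jR_j=1$.

### 5.1 Optimizing Prices

Define
$$\rho_j(z)=\sup_{y\ge z}y\bar F_j(y),\qquad z_j(w)=\sup\{z>0:\rho_j(z)\ge w\},$$
with $\sup\emptyset=0$. Put $L=\lceil\log_2N\rceil$, and call $w\in\{1,\frac12,\dots,2^{-L}\}$ a *level*. Let $\mathcal J_w=\{j:0<z_j(w)<\infty\}$.

For $b>0$ and $k\in\{0,\dots,L\}$, say that $(b,k)$ *hits* $j\in\mathcal J_w$ if
$$z_j(w)/2\le b\le z_j(2^{-k}w).$$
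For each level, consider
$$\Phi_w=\max\Big\{\sum_{j\in\mathcal J_w}y_j:\ y\ge0,\ \sum_{j\text{ hit by }(b,k)}y_j\le2^k\ \text{ for all }(b,k)\Big\}.\tag{2}$$
The constraints limit how much cheaper products can cannibalize sales at price $b$. It suffices to impose them at the points $b=z_i(w)/2$. Thus (2) has at most $N$ variables and $N(L+1)$ packing constraints, and these imply $y_j\le1$.

**Pricing procedure at level $w$**

1. Solve (2), and write $z_j=z_j(w)$.
2. Select each $j\in\mathcal J_w$ independently with probability $y_j/(8(L+2))$.
3. Keep a selected $j$ if $\sum_i\rho_i(z_j/2)\le w/4$. The sum is over the other selected products with $z_i\le z_j$.
4. Offer only the kept products, at prices $z_j/2$.

**Proposition 4.** *For regular marginals, every outcome of the procedure guarantees at least $w/8$ times the number of kept products. The expected number kept is at least $\Phi_w/(16(L+2))$.*

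The same linear programs bound the guarantee of every mechanism.

**Theorem 3.** *For regular marginals with $\max_jR_j=1$,*
$$\Pi_L\le CL^5\big(1+\max_ww\Phi_w\big).$$
*Hence either a single product, or the procedure at the best level (in expectation over its rounding), guarantees $\Pi_L/(C\log^6N)$.*

### 5.2 Constructing an Unfavorable Joint Distribution

To prove Theorem 3, we split the upper tails of the marginals into pieces and couple the pieces separately.

Let $\mu=(\mu_1,\dots,\mu_N)$ be measures on $(0,\infty)$. A *cover* of $\mu$ is a measure $Q$ on $\mathbb R_+^N\setminus\{0\}$ whose $j$th marginal equals $\mu_j$ on $(0,\infty)$. Its *cost* is the supremum of $\int t(v^a)\,dQ$ over all mechanisms and all $a\in[0,\infty]^N$. Let $c(\mu)$ be the infimum of the costs of covers.

Cost is subadditive and positively homogeneous. An average of measures of cost at most $c_0$ also has cost at most $c_0$. Lemma 1(b) bounds the cost of a *ray*, meaning the image of a measure $\nu$ under $z\mapsto zd$.

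**Lemma 2.**

*(a) Multiplying each $\mu_j$ by a nondecreasing right-continuous function with values in $[0,1]$ does not increase $c(\mu)$.*

*(b) If $z\mu_j[z,\infty)\le R$ for all $j$ and $z$, then $c(\mu)\le8NR$.*

*(c) If every $\mu_j$ is carried by $(0,b]$ and has mass at most $m$, then $c(\mu)\le mb$.*

**Lemma 3.** *For arbitrary marginals with $\max_jR_j=1$, let $\mu_j$ be the restriction of $F_j$ to $[2N,\infty)$. Then*
$$\Pi_L\le2c(\mu)+4+2\ln(2N).$$

Write $\omega_I$ for the measure with density $z^{-2}$ on an interval $I$. The next lemma is the main step. If products have a small equal-revenue tail extending to a common endpoint, they can be coupled at a cost that depends only logarithmically on the number of breakpoints.

**Lemma 4.** *Let $0<\theta\le w$, and let $Z\subset(0,\infty]$ have $n\ge2$ points, the largest being $b$. Suppose each $\mu_j$ is zero or has the form*
$$\mu_j=\theta\,\omega_{(a_j,b]}+\sigma_j+\alpha_j,\qquad a_j\in Z,$$
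*where:*

- *$\sigma_j$ is a nonnegative combination, with total coefficient at most $w$, of measures $\omega_{(y,z]}$ with $y,z\in Z$ and $a_j\le y<z$;*
- *$\alpha_j$ is carried by $[a_j,b]$ and satisfies $\int z\,d\alpha_j\le w$.*

*Then $c(\mu)\le C(w^2/\theta)\log^2n$.*

## 6 Conclusion

Ignorance of the dependence between valuations justifies posted prices for an additive buyer. In discrete choice it does not: lotteries can be better by a factor of nearly $N$. Regularity of the marginals reduces the loss to a polylogarithmic factor, and log-concavity reduces it to a constant.

We have not determined the exact powers of the logarithm in Theorem 1. Positive production costs and a random outside option also remain to be studied.

## Appendix A

### Theorem 1

**Proof.** For the upper bounds, scale so that $\max_jR_j=1$.

(i) Under the comonotone joint distribution, $\Pr(\max_jv_j\ge z)=\max_j\bar F_j(z)$. Since $t(v)\le\max_jv_j$,
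$$\Pi_L\le\int_0^\infty\max_j\bar F_j(z)\,dz.\tag{3}$$
We have $\bar F_j(z)\le\min\{1,1/z\}$. For $z\ge e$, log-concavity and $\bar F_j(0)=1$ give $\bar F_j(z)\le\bar F_j(e)^{z/e}\le e^{-z/e}$. Each of $[0,1]$, $[1,e]$ and $[e,\infty)$ therefore contributes at most one to (3).

(ii) This follows from Proposition 3 and Theorem 3.

(iii) The lower bound follows from Proposition 2, since $k\le4\log_2N$. The upper bound follows from Lemmas 2(b) and 3.

The final assertion holds because Propositions 2 and 3 each use one joint distribution for all prices. ∎

Inequality (3) holds for all marginals. If all positive valuations lie in $[1,H]$, it gives $\Pi_L\le(1+\ln H)\Pi_P$. This is why large ratios require a wide range of valuations.

### Proposition 1

**Proof.** Fix $v\ge0$ and let $h_s=\max_{x\in K_s}x\cdot v$. The sets $K_s$ increase with $s$, and $(x+g_s)^+\ge x+g_s$. Hence
$$h_s-h_{s-1}\ge\max\{0,\ g_s\cdot v\}.$$

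Index the menu by $p=\text{price}+A_1$, and let $p^*$ be the consumer's choice. Then
$$t(v)=\sum_st_s,\qquad t_s=\big(\min\{p^*,A_{s+1}\}-A_s\big)^+.$$
Fix $s$, and write $A=A_s$, $B=A_{s+1}$ and $D=(h_s-h_{s-1})/\Lambda$. The best utility at $p\in[A,B]$ is
$$h_{s-1}+D\ln(p/A)-p+A_1.$$
At $p\le A$ it is at most $h_{s-1}+A_1$.

If $D\ge3A$, then $p=eA$ is strictly better than every $p\le A$. Within the stage, utility is strictly increasing while $p<D$, so $p^*\ge\min\{D,B\}$. Consequently
$$t_s\ge\min\{D,B\}-3A.\tag{4}$$
This also holds when $D<3A$, because $t_s\ge0$.

Let $y_j=v_j\mathbf 1\{\Lambda A\le v_j<B\}$. We claim that
$$t_s\ge\frac{g_s\cdot y}{\Lambda}-(N\Gamma+3)A\,\mathbf 1\{\|v\|_\infty\ge\Lambda A\}-\frac{N\Gamma B}{\Lambda}\mathbf 1\{\|v\|_\infty\ge B\}.\tag{5}$$
If $\|v\|_\infty<\Lambda A$ or $\|v\|_\infty\ge B$, the right side is nonpositive. Otherwise $g_s\cdot v\ge g_s\cdot y-N\Gamma\Lambda A$ and $g_s\cdot y/\Lambda\le B$, so (5) follows from (4).

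Under every joint distribution, $\Pr(\|v\|_\infty\ge z)\le N/z$. The two subtracted terms in (5) thus have total expectation at most $C\Gamma N^2/\Lambda$. Integration by parts and $z\bar F_j(z)\le1$ give
$$\Big|\mathbb E y_j-\int_A^B\bar F_j(z)\,dz\Big|\le1+\ln\Lambda.$$
Take expectations in (5) and sum over $s$. ∎

### Lemma 1

**Proof.** Put $v(z)=(zd)^a$ and $\varphi(z)=u(v(z))/z\in[0,1]$. For $z'>z$ we have $v(z')\ge(z'/z)v(z)$. The consumer $v(z')$ may choose the option of $v(z)$, so
$$u(v(z'))\ge\frac{z'}z\big(u(v(z))+T(z)\big)-T(z).$$
Dividing by $z'$ gives
$$\varphi(z')-\varphi(z)\ge T(z)\Big(\frac1z-\frac1{z'}\Big).\tag{6}$$
Thus $\varphi$ is nondecreasing and $\varphi'\ge T/z^2$ almost everywhere. This proves (a).

If consecutive points of a sequence have ratio at least two, (6) shows that the sum of $T(z)/z$ over the sequence is at most two. Treating even and odd octaves separately gives $\sum_I\sup_{z\in I}T(z)/z\le4$. This proves (b). ∎

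### Theorem 2

**Proof.** After the upgrades in a set $S$ are applied, coordinate $j$ equals
$$\max_{1\le i\le M+1}\ \sum_{s\in S,\ s\ge i}g_{js}.\tag{7}$$
Hence $g$ is feasible exactly when
$$\sum_j\ \sum_{s\in S,\ s\ge i_j}g_{js}\le1$$
for every $S\subseteq\{1,\dots,M\}$ and every $i\in\{1,\dots,M+1\}^N$.

The maximum in the theorem is therefore a linear program. Its dual minimizes $\sum y_{S,i}$ over $y\ge0$, subject to
$$\sum_{S,i}y_{S,i}\,\mathbf 1\{s\in S,\ s\ge i_j\}=r_{js}\quad\text{for all }j,s.\tag{8}$$
The dual is feasible, since each entry of $r$ can be supplied separately. Both programs thus attain a common value $V$.

The staged marginals satisfy $R_j\le1$ and $\Lambda^{-1}\int_{A_s}^{A_{s+1}}\bar F_j\to r_{js}$. Proposition 1 gives $\liminf\Pi_L\ge V$.

Conversely, take an optimal $y$. For each $(S,i)$, give $z$ the density $y_{S,i}z^{-2}$ on the stages in $S$. Assign it the valuation $(z\mathbf 1)^a$, where $a_j=A_{i_j}$. By (8), the sum of these measures has the required marginals on $(0,\infty)$.

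Its mass on nonzero vectors is at most $N/A_1$, which is at most one for large $\Lambda$. Placing the remaining probability at zero gives a member of $\Theta$. By Lemma 1(a), every mechanism earns at most $\sum y_{S,i}=V$ under it. ∎

### Proposition 2

**Proof.** Take a graph on $\{1,\dots,N\}$ with no clique of size $k$, in which any two disjoint $k$-sets are joined by an edge. Such a graph exists. For a uniformly random graph, the two failure probabilities are at most
$$\frac{N^k2^{-k(k-1)/2}}{k!}\le\frac16\qquad\text{and}\qquad N^{2k}2^{-k^2}\le\frac18.$$
Let $B_s$ consist of $s$ and its neighbors. Use the staged marginals with $M=N$ and $r_{js}=\mathbf 1\{j\in B_s\}$.

*Lotteries.* Set $g_{ss}=1/k$, set $g_{js}=0$ for neighbors $j$ of $s$, and set $g_{js}=-1$ otherwise. Upgrade $s$ removes the non-neighbors of $s$ and adds $s$. Every reachable vector is therefore $1/k$ times the indicator of a clique, so $g$ is feasible. Its objective value is $N/k$, and Theorem 2 applies.

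*Posted prices.* Let $\Pr(X\ge z)=1/z$ for $z\ge1$. Set $v=X\mathbf 1_{B_s}$ when $X$ is in stage $s\in\{1,\dots,N\}$, and $v=0$ otherwise. This distribution has the required marginals. Each distinct price $p$ contributes at most $p\Pr(X\ge p)\le1$ to revenue.

Suppose that $2k$ distinct positive prices are paid. List them in increasing order, and let the $m$th be paid for product $j_m$ in stage $s_m$. Then $j_m\in B_{s_m}$. Also $j_i\notin B_{s_m}$ for $i<m$, since otherwise the consumer would prefer $j_i$.

In particular, the $s_m$ are distinct. The sets $\{j_1,\dots,j_k\}$ and $\{s_{k+1},\dots,s_{2k}\}$ are then disjoint and have no edge between them, a contradiction. ∎

### Proposition 3

**Proof.** *Lotteries.* Take $M=N$ and
$$g_{js}=\frac1{\pi N\,(j-s+\frac12)}.$$
The numbers $1/(n+\frac12)$ are the Fourier coefficients of $i\pi e^{-i\xi/2}$ on $(0,2\pi)$. This function has modulus $\pi$, so by Parseval's identity the Euclidean operator norm of $g$ is at most $1/N$.

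In each row, the positive entries precede the negative ones. By (7), the upgrades in $S$ produce $(g\mathbf 1_S)^+$. Its coordinate sum is at most $\sqrt N\|g\mathbf 1_S\|_2\le1$, so $g$ is feasible.

The marginals (1) have $R_j\le1$. Moreover, $\Lambda^{-1}\int_{A_s}^{A_{s+1}}\bar F_j$ tends to $1$ for $s\le j$ and to $1/2$ for $s>j$. The positive entries of $g$ sum to
$$G=\frac1{\pi N}\sum_{j=1}^N\sum_{n=0}^{j-1}\frac1{n+\frac12}\ \ge\ \frac1{\pi N}\sum_{j=1}^N(1+\ln j)\ \ge\ \frac{\ln N}\pi.$$
The absolute values of the negative entries sum to at most $G$. Proposition 1 gives $\liminf\Pi_L\ge G/2$.

*Posted prices.* Let $Y$ have tail $1/(1+z)$. The density of $F_j$ is at least half that of $Y$, and its tail is at most that of $Y$. Hence $F_j$ is an equal mixture of the law of $Y$ and a law stochastically below it. By quantile coupling, the latter is the law of some $\phi_j(Y)\le Y$.

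Using independent fair coins, set $v_j=Y$ or $v_j=\phi_j(Y)$. The $m$th smallest distinct price $p$ is paid only if $Y\ge p$ and every cheaper product receives the second coin outcome. Its contribution to revenue is at most $2^{1-m}$. These contributions sum to at most two. ∎

### Proposition 4

We first record a consequence of regularity. Let $\psi=1/\bar F_j$ and $r(z)=z\bar F_j(z)=z/\psi(z)$. The superlevel sets of $r$ are intervals because $\psi$ is convex. So there is $z^*\in(0,\infty]$ such that $r$ is nondecreasing before $z^*$ and nonincreasing after it, with $r(z^*)=R_j$ if $z^*$ is finite.

Thus $\rho_j=R_j$ before $z^*$, and $\rho_j=r$ from $z^*$ onward. The function $\rho_j$ is left-continuous. For $j\in\mathcal J_w$ we obtain $z_j(w)\ge z^*$, and hence
$$z_j(w)\,\bar F_j(z_j(w))\ge w.\tag{9}$$

**Proof.** Number the kept products so that $z_1\le z_2\le\cdots$. Step 3 implies $z_{j-1}<z_j/2$. Put $p_j=z_j/2$ and $p_0=0$.

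If $v_j\ge z_j$ and $v_i<z_j/2$ for all $i<j$, the consumer strictly prefers $j$ to every cheaper option. The payment is then at least $p_j$. By (9), Step 3 and a union bound, this event has probability at least
$$\frac w{z_j}-\frac2{z_j}\sum_{i<j}\rho_i(z_j/2)\ \ge\ \frac w{2z_j}$$
under every joint distribution. Revenue equals $\sum_j(p_j-p_{j-1})\Pr(t\ge p_j)$, and $p_j-p_{j-1}\ge z_j/4$. Each term is therefore at least $w/8$.

Next condition on $j$ being selected, and put $b=z_j/2$. For $i\in\mathcal J_w$ with $z_i\le z_j$, the pair $(b,k)$ hits $i$ exactly when $\rho_i(b)\ge2^{-k}w$. Hence
$$\min\Big\{1,\frac{\rho_i(b)}w\Big\}\le2^{-L}+\sum_{k=0}^L2^{-k}\,\mathbf 1\{(b,k)\text{ hits }i\}.$$
Sum this over the other selected products with $z_i\le z_j$. By (2), the expectation of the sum is at most
$$\frac{N2^{-L}+L+1}{8(L+2)}\le\frac18.$$
By Markov's inequality, the sum is at most $1/4$ with probability at least $1/2$. In that event $j$ is kept. ∎

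### Lemma 2

**Proof.** (a) Let $h_j$ be the given functions. Draw thresholds $a_j\in[0,\infty]$ with $\Pr(a_j\le z)=h_j(z)$. Push a cover forward by $v\mapsto v^a$ and average over $a$. The marginals become $h_j\mu_j$. The cost does not increase, because two truncations compose to one.

(b) Put $\mu_j$ on the $j$th coordinate axis. On every octave, $\int z\,d\mu_j\le2R$. By Lemma 1(b), each axis costs at most $8R$.

(c) Complete each $\mu_j/m$ to a probability measure with an atom at zero. Take $m$ times the product of these measures, and use $t(v)\le b$. ∎

### Lemma 3

**Proof.** Let $Q$ cover $\mu$, and put $m_j=\bar F_j(2N)\le1/(2N)$. The mass $\epsilon$ of $Q$ satisfies $m_j\le\epsilon\le1/2$. Draw $v'$ from $Q$, placing the remaining probability at zero.

Let $Z_j(q)=\sup\{z\ge0:\bar F_j(z)\ge q\}$, so that $Z_j(q)\le1/q$. Define $v$ as follows.

- If $v'_j>0$, set $v_j=v'_j$.
- If $v'=0$, draw one uniform $U$ on $(0,1-\epsilon)$, and set $v_j=Z_j(m_j+U)$ for every $j$.
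- If $v'\ne0$ but $v'_j=0$, set $v_j=Z_j(U_j)$, with $U_j$ uniform on $(1-\epsilon+m_j,1)$.

The three cases use the quantile ranges of $F_j$ with the correct masses, so the law of $v$ lies in $\Theta$. Moreover $v\ge v'$, and
$$\mathbb E\|v-v'\|_\infty\le2\epsilon+\int_0^1\min\{2N,1/q\}\,dq\le2+\ln(2N).$$

Given a mechanism, close its menu and halve every price. Suppose $v$ chooses $(x,t)$ in the original menu and $v'$ chooses $(x',t'/2)$ in the new one. Adding the two optimality inequalities gives
$$\frac{t'-t}2\ge(x'-x)\cdot(v-v')\ge-\|v-v'\|_\infty.$$
The expectation of $t'/2$ is at most the cost of $Q$. Hence $\mathbb E\,t$ is at most twice that cost plus $4+2\ln(2N)$. ∎

### Lemma 4

**Proof.** Put
$$D=\lceil\log_2n\rceil+1,\qquad\lambda=\frac{\theta}{16Dw},\qquad\lambda'=\frac\lambda{1-\lambda}.$$
We cover the $\sigma_j$ and $\alpha_j$ by random rays. These rays also produce a small multiple of $\omega$, which the first term of $\mu_j$ absorbs.

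*Step 1: the intervals.* Group the gaps between consecutive points of $Z$ dyadically. This gives $D$ partitions of $W=(\min Z,b]$ into cells. Every interval with endpoints in $Z$ is a disjoint union of at most two cells from each partition.

Thus $\sigma_j=\sum_{i=1}^D\sigma_{ji}$. Here $\sigma_{ji}$ is a combination of measures $\omega_I$, over cells $I$ of partition $i$, with total coefficient at most $2w$.

Fix $i$. Product $j$ draws a cell $I_j$ with probability equal to its coefficient divided by $2w$, and otherwise draws nothing. Independently, mark each cell with probability $\lambda$. Let $\nu$ be $\omega$ restricted to the marked cells. Set $d_j=1$ if $j$ drew a marked cell, and $d_j=0$ otherwise. The resulting ray costs at most four.

Given $I_j$, and given that it is marked, the mean of $\nu$ is $(1-\lambda)\omega_{I_j}+\lambda\omega_W$. Average the rays and multiply by $2w/(\lambda(1-\lambda))$. This covers
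$$\sigma_{ji}+\kappa_{ji}\,\omega_W,\qquad0\le\kappa_{ji}\le4w\lambda,$$
at cost at most $16w/\lambda$.

*Step 2: the measures $\alpha_j$.* Let $b'$ be the largest power of two not exceeding $b$, with $b'=\infty$ if $b=\infty$. Let $\alpha'_j$ be the restriction of $\alpha_j$ to $(0,b'/2]$.

For each octave $I\subseteq(0,b']$, independently draw $X_I\in I$ with $\ln X_I$ uniform. Independently mark each such octave with probability $\lambda$. Set
$$\nu=\sum_{I\text{ marked}}\Big(\frac{\delta_{X_I}}{X_I}+\frac{\lambda'}{\ln2}\,\omega_I\Big).$$
On each octave, $\int z\,d\nu\le2$. We have $\mathbb E[\delta_{X_I}/X_I]=\omega_I/\ln2$ and $\lambda(1+\lambda')=\lambda'$. So the mean of $\nu$ on each of these octaves is $\lambda'\omega_I/\ln2$.

For $z\le b'/2$, let $I(z)$ be the octave just above the one containing $z$. Then $z<X_{I(z)}<4z$. Independently of the above, product $j$ draws $\zeta_j$ from the measure
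$$\frac{\alpha'_j(dz)}{4w\,\mathbb E[1/X_{I(z)}]}.$$
This measure has mass at most one, and with the remaining probability $j$ draws nothing. If $j$ draws a point and $I(\zeta_j)$ is marked, set $d_j=\zeta_j/X_{I(\zeta_j)}\in(\frac14,1)$. Otherwise set $d_j=0$. The resulting ray costs at most eight.

Condition on $\zeta_j$, on its octave $I(\zeta_j)$ being marked, and on $X=X_{I(\zeta_j)}$. The mean of $\nu$ is then $\delta_X/X+\lambda'\omega_{(0,b']}/\ln2$. Its image under $z\mapsto d_jz$ is
$$\frac{\delta_{\zeta_j}}X+\frac{\lambda'd_j}{\ln2}\,\omega_{(0,d_jb']}.$$

Average the rays and multiply by $4w/\lambda$. At cost at most $32w/\lambda$, this covers $\alpha'_j$ together with an additional measure. For some $\kappa_{j0}\le12w\lambda$, that measure has density $\kappa_{j0}z^{-2}$ on $(0,b'/4]$. Its density is at most $\kappa_{j0}z^{-2}$ on $(b'/4,b']$ and zero beyond.

*Step 3: the remainder.* Truncate all these covers at the thresholds $a_j$, using Lemma 2(a). This leaves $\sigma_j$ and $\alpha'_j$ unchanged. Put $\kappa_j=\sum_{i=0}^D\kappa_{ji}$. Then
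$$\kappa_j\le(4D+12)w\lambda\le\theta.$$
The measures $(\theta-\kappa_j)\omega_{(a_j,b]}$ can be covered at cost at most $4\theta$. To do so, apply Lemma 2(a) to the ray with $d=\mathbf 1$ and $\nu=\theta\omega_W$.

If $b=\infty$, nothing remains. Otherwise two things remain: $\alpha_j-\alpha'_j$, and the shortfall in the additional measure of Step 2. They are nonnegative, are carried by $(b/8,b]$, and have total mass at most $12w/b$ per product. Lemma 2(c) covers them at cost at most $12w$.

The total cost is at most $CDw/\lambda\le CD^2w^2/\theta$. ∎

### Theorem 3

**Proof.** By Lemma 3, it suffices to bound $c(\mu)$, where $\mu_j$ is $F_j$ restricted to $[2N,\infty)$.

*Step 1: pass to the envelopes.* Let $\tilde\mu_j$ be the measure on $[2N,\infty)$ with tail $\rho_j(z)/z$. Integration by parts gives
$$\tilde\mu_j(dz)=\frac{\rho_j(z)}{z^2}\,dz+\frac{|d\rho_j|(dz)}z.\tag{12}$$
Here $|d\rho_j|$ assigns mass $\rho_j(z)-\rho_j(\infty)$ to $[z,\infty)$.

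Use $r$, $\psi$ and $z^*$ from the proof of Proposition 4. From $z^*$ onward, $\mu_j$ and $\tilde\mu_j$ agree. Before $z^*$, their densities are $r^2\psi'z^{-2}$ and $R_jz^{-2}$, where $\psi'$ is the right derivative.

On that range $r$ and $\psi'$ are nondecreasing. Also $r\psi'\le1$, because $r'\ge0$. So $\mu_j$ is $\tilde\mu_j$ multiplied by a nondecreasing right-continuous function with values in $[0,1]$. Lemma 2(a) gives $c(\mu)\le c(\tilde\mu)$.

*Step 2: choose common endpoints.* Give the pair $(b,k)$ weight $2^k$. The dual of (2) is the fractional problem of hitting all of $\mathcal J_w$ with minimum weight.

For weighted set cover on at most $N$ elements, there is an integral cover of weight at most $1+\ln N$ times the fractional optimum (Chvátal [8]). We can therefore assign each $j\in\mathcal J_w$ to a pair that hits it, so that the distinct pairs used have total weight at most $(1+\ln N)\Phi_w$. Assign products with $z_j(w)=\infty$ to the extra pair $(\infty,0)$.

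*Step 3: split the measures.* For each level, let
$$J_{jw}=\{z\ge2N:\ w\le\rho_j(z)<2w\}.$$
If this interval is nonempty, let $a_{jw}$ be its left endpoint. Its right endpoint is $z_j(w)$. Let $(b_{jw},k_{jw})$ be the assigned pair, and put
$$\theta_{jw}=\frac{2^{-k_{jw}}w}{L+1}.$$
Sums over $w$ below include only nonempty $J_{jw}$. The interval $(a_{jw},b_{jw}]$ is understood to be empty if $b_{jw}\le a_{jw}$.

Round $\rho_j$ down to a multiple of $4^{-L}$, and call the result $\hat\rho_j$. On $(a_{jw},b_{jw}]$, the hitting condition gives $\rho_j\ge2^{-k_{jw}}w$. This lower bound is a multiple of $4^{-L}$, so
$$\hat\rho_j\ge(L+1)\theta_{jw}\quad\text{on }(a_{jw},b_{jw}].\tag{13}$$
There are $L+1$ levels. The step function
$$f_j=\hat\rho_j-\sum_w\theta_{jw}\mathbf 1_{(a_{jw},b_{jw}]}$$
is therefore nonnegative.

On $[2N,\infty)$, define $\eta_j(dz)=f_j(z)z^{-2}\,dz+z^{-1}|d\rho_j|(dz)$. Then (12) becomes
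$$\tilde\mu_j=(\rho_j-\hat\rho_j)z^{-2}\,dz+\sum_w\theta_{jw}\,\omega_{(a_{jw},b_{jw}]}+\eta_j.\tag{14}$$

The first term of (14) has tail at most $2^{-L}/z$. So does the restriction of $\eta_j$ to $\{\rho_j<2^{-L}\}$, since $\eta_j\le\tilde\mu_j$. By Lemma 2(b), these two parts have total cost at most $16N2^{-L}\le16$.

*Step 4: cover each group.* Fix a level $w$ and a pair $(b,k)$. Consider the products assigned to this pair that have nonempty $J_{jw}$. They share the value $\theta=2^{-k}w/(L+1)$.

For those with $a_{jw}<b$, consider
$$\theta\,\omega_{(a_{jw},b]}+\eta_j\big|_{J_{jw}\cap(0,b]}.\tag{15}$$
On $J_{jw}$ we have $f_j\le2w$. The function $f_j$ can jump upward only where one of the subtracted indicators ends. By (13), its upward jumps inside $J_{jw}$ total at most $2w$.

A nonnegative step function is a combination of interval indicators whose coefficients sum to its initial value plus its upward jumps. This follows by decomposing its superlevel sets into intervals. The $f_j$ part of (15) thus has the form $\sigma_j$ in Lemma 4, with total coefficient at most $4w$.

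The $|d\rho_j|$ part has the form $\alpha_j$, because $|d\rho_j|(J_{jw})\le2w$. All endpoints lie among the jumps of the $\hat\rho_j$, the assigned points $b_{jw'}$, and $2N$. There are at most $CN^3$ such points.

Apply Lemma 4 with $4w$ in place of $w$. It covers the measures (15) at cost at most
$$CL^2w^2/\theta\le CL^32^kw.$$

For each product in the group, the part of $\eta_j|_{J_{jw}}$ not yet covered is carried by $[b,2b]$, because $z_j(w)\le2b$. Its mass is at most $2w/b$. Lemma 2(c) covers these parts at cost at most $4w$. When $b=\infty$, there is no such part.

*Step 5: sum the costs.* Every term of (14) has now been covered. Summing over pairs and levels, and using Step 2, gives
$$c(\tilde\mu)\le16+CL^3\sum_ww\big(1+(1+\ln N)\Phi_w\big)\le CL^5\big(1+\max_ww\Phi_w\big).$$
Lemma 3 yields the stated bound on $\Pi_L$.

Finally, a single product guarantees revenue arbitrarily close to one. By Proposition 4, the procedure at level $w$ guarantees at least $w\Phi_w/(128(L+2))$ in expectation, and some outcome guarantees at least this much. The better of these choices is within a factor $CL^6$ of $\Pi_L$. ∎
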